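# POSITIVE FALSE DISCOVERY PROPORTIONS UNDER UNKNOWN GAUSSIAN DEPENDENCE: THE INTRINSIC BOUND AND THE COST OF ADAPTIVE CONTROL

Claude

*Autonomous unpublished manuscript*

*Abstract:* When the density of the $p$-values is bounded, the positive false discovery rate (pFDR) has a positive lower bound. One can then only ask for adaptive control: a procedure should meet its target or reject nothing. We determine when such control can be uniform over all models in which the null $z$-scores are jointly normal, with standard margins and unknown correlations, and the other $p$-values are arbitrary. The ability to make discoveries is assessed at $n$ independent $p$-values from a mixture density $f$ that is continuous on $[0,1]$. If the fraction $\pi$ of false nulls is known, discoveries are asymptotically possible above, and impossible below, the level
$$\frac{1-\pi}{\int_0^1\max\{f(t),f(0),f(1)\}\,dt}.$$
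If $\pi$ is unknown, the level is $\min f/\max\{f(0),f(1)\}$. Thus, for decreasing $f$, unknown Gaussian correlation does not raise the intrinsic bound. Its cost appears in the rate. For target levels between the bound and $(1-\pi)/3$, the smallest uniform error of a procedure making at least $r=o(n)$ discoveries is of exact order $1/(L\log L)$, where $L=\log\log(n/r)$. The main tool is a law of large numbers for Gaussian exceedance counts that holds for every correlation matrix, outside a set of thresholds of bounded log-log measure.

*Key words and phrases:* Criticality, false discovery excessive probability, Gaussian dependence, law of large numbers, multiple testing, positive false discovery rate.

## 1. Introduction

The false discovery rate (FDR) of Benjamini and Hochberg (1995) averages the false discovery proportion (FDP) over all outcomes, including those in which nothing is rejected. Storey (2002, 2003) argued for conditioning on at least one rejection, which gives the pFDR. The same conditioning turns the false discovery excessive probability (FDEP), the probability that the FDP exceeds a level $\alpha$, into the pFDEP.

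Chi and Tan (2008) showed that these conditional rates have intrinsic lower bounds. For independent $p$-values with density $f=1-\pi+\pi g$, every nontrivial procedure has pFDR at least $\beta_*=(1-\pi)/\sup f$. The bound is tied to a phase transition of the Benjamini–Hochberg (BH) procedure (Genovese and Wasserman (2002) and Chi (2007)). For decreasing $g$, Chi and Tan constructed adaptive procedures, which asymptotically attain a feasible target and otherwise reject nothing. Among the problems they left open were dependent $p$-values and the estimation of $\pi$.

Dependence is a serious obstacle, because correlation can make the number of small null $p$-values exceed its mean by a random factor, however many hypotheses are tested (Efron (2007), Schwartzman and Lin (2011) and Azriel and Schwartzman (2015)). When $f$ is bounded, a constant factor is all that separates signal from noise. One line of work assumes that the dependence is weak or structured (Storey, Taylor and Siegmund (2004) and Clarke and Hall (2009)), or that it is known (Fan, Han and Gu (2012) and Delattre and Roquain (2015)). Another gives guarantees that are uniform over the dependence. Lehmann and Romano (2005) control the FDEP under arbitrary dependence. For Gaussian statistics, where the BH procedure can exceed its nominal FDR (Dobriban (2026) and Lei (2026)), Wei (2026) proved that BH at level $q$ has FDEP at most $2eq/\alpha$ for every correlation matrix. These uniform guarantees reduce the FDEP by shrinking the critical values. As the permitted FDEP tends to zero, the procedures stop making discoveries at every bounded $f$.

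This article answers two questions. The first is at which levels adaptive control is possible when nothing is known about the correlations of the null $z$-scores. Theorem 3.1 gives the exact boundary, over all procedures, for continuous $f$ and with $\pi$ known or unknown. It equals the boundary under independence if and only if $f$ attains its maximum at an endpoint of $[0,1]$. The second question is what such control costs. Theorem 4.4 gives the exact order of the trade-off between the uniform error and the number of discoveries, for feasible levels below $(1-\pi)/3$. In both results, validity is required for arbitrary false-null $p$-values, and discoveries are counted under independence.

The positive results rest on Theorem 4.1. For any correlation matrix, and at all but a bounded range of log-log scales, the normalized number of null $p$-values in the tail is nearly deterministic, and the tail is no more crowded with nulls than any fixed interval. The proof follows a smoothed exceedance count as the threshold moves. Wei (2026) used a smoothed count on the same logarithmic scale to obtain a maximal inequality of Markov type. Differentiating a convex functional by Gaussian integration by parts is classical (Kahane (1985)). Combining a bound on total dissipation with the logarithmic Sobolev inequality parallels Chen (2025, Lemma 4), who treats the Boolean heat semigroup. Exceedance counts do not form a semigroup orbit, and a separate argument is needed for negative correlations.

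Section 2 fixes the model, and Section 3 states the intrinsic bound. Section 4 presents the law of large numbers, the procedure and the optimal rate. Section 5 gives a consequence for normal means, and Section 6 discusses limitations. Proofs of the theorems and of the proposition are in the Appendix.

## 2. Setup

There are $n$ null hypotheses with $p$-values $\xi_1,\dots,\xi_n$. A procedure selects the nulls to reject as a function of the $p$-values and, possibly, of independent randomization. It need not reject the smallest $p$-values. Let $R$ be the number of rejections and $V$ the number of false ones. Fix $\alpha\in(0,1)$ and put
$$\mathrm{FDR}=E\frac{V}{R\vee1},\qquad \mathrm{FDEP}_\alpha=P(V>\alpha R).$$
Dividing these by $P(R>0)$ gives pFDR and $\mathrm{pFDEP}_\alpha$. Write $\phi$, $\Phi$ and $\bar\Phi=1-\Phi$ for the standard normal density, distribution function and tail.

Let $m=m_n\le n$ be a known upper bound on the number of true nulls. Denote by $\mathcal G_n$ the class of models with at most $m$ true nulls in which the true-null $p$-values have the form
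$$\xi_i=\bar\Phi(Z_i),\qquad (Z_i)\ \text{jointly normal},\quad EZ_i=0,\quad EZ_i^2=1 .$$
The correlation matrix is arbitrary and may be singular. The class thus covers continuous null statistics with any Gaussian copula. As in Lehmann and Romano (2005) and Wei (2026), the false-null $p$-values are unrestricted and may depend on the others.

We measure the error of a procedure in two ways:
$$\Delta_n=\sup_{Q\in\mathcal G_n}\big[\mathrm{FDR}-\alpha\,Q(R>0)\big]_+,\qquad \gamma_n=\sup_{Q\in\mathcal G_n}\mathrm{FDEP}_\alpha. \tag{2.1}$$
Since $V/(R\vee1)\le\alpha\mathbf 1\{R>0\}+\mathbf 1\{V>\alpha R\}$, we have $\Delta_n\le\gamma_n$. For every $Q\in\mathcal G_n$, and every mixture of such models, with $Q(R>0)>0$,
$$\mathrm{pFDR}\le\alpha+\frac{\Delta_n}{Q(R>0)},\qquad \mathrm{pFDEP}_\alpha\le\frac{\gamma_n}{Q(R>0)} .$$
Call a sequence of procedures *adaptive* if $\Delta_n\to0$, and *strongly adaptive* if $\gamma_n\to0$. An adaptive procedure asymptotically controls pFDR along any sequence of models in which its probability of rejecting stays away from zero. A strongly adaptive one also drives pFDEP to zero. Our constructions bound $\gamma_n$, and our impossibility results apply to $\Delta_n$.

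Discoveries are assessed under the mixture model. Let $P_f$ be the law of independent $p$-values with density
$$f=1-\pi+\pi g,\qquad 0<\pi<1,$$
where $g$ is a continuous density on $[0,1]$. No monotonicity is assumed. Throughout,
$$m/n\to\omega\in[1-\pi,1].$$
A known $\pi$ corresponds to $\omega=1-\pi$, for instance with $m=\lfloor(1-\pi)n+n^{2/3}\rfloor\wedge n$. An unknown $\pi$ corresponds to $m=n$.

**Notation.** Let $R_t=\#\{i:\xi_i\le t\}$. Let $V(B)$ be the number of true-null $p$-values in $B$, and $V_t=V([0,t])$. The Lebesgue measure of $B$ is $|B|$, and $z_t=\bar\Phi^{-1}(t)$. Finally,
$$f_e=f(0)\vee f(1),\qquad \Lambda(dt)=\frac{dt}{t\log(e/t)}\quad(0<t\le1).$$
Thus $\Lambda([t,1])=\log\log(e/t)$.

## 3. Subcritical vs Supercritical Conditions under Dependence

The benchmark under independence is
$$\beta_{\rm ind}=\frac{\omega\wedge\min f}{\max f},$$
which is $\beta_*$ when $\pi$ is known. Indeed, $f$ is a mixture with null fraction $p$ for any $p<\omega\wedge\min f$, and Proposition 3.1 of Chi and Tan (2008) then gives $\mathrm{pFDR}\ge p/\max f$. Conversely, independent nulls fill fixed intervals in proportion to their lengths. Any level above $\beta_{\rm ind}$ can therefore be certified for a short interval near the maximum of $f$, using $m$ and the count in a short interval near the minimum. See Genovese and Wasserman (2004) and Neuvial (2013) for the role of $\min f$.

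Under unknown Gaussian dependence the boundary is
$$\beta_{\rm dep}=\min\left\{\frac{\min f}{f_e},\ \frac{\omega}{\int_0^1 (f(t)\vee f_e)\,dt}\right\}. \tag{3.1}$$

**Theorem 3.1.** (Intrinsic bound) *Under the setup of Section 2, the following hold.*

(a) *There is a strongly adaptive sequence of procedures, depending only on $(n,m,\alpha)$, such that $P_f(R>0)\to1$ for every $f$ with $\beta_{\rm dep}<\alpha$.*

(b) *If $\alpha<\beta_{\rm dep}$, there are constants $C,c>0$ such that, for all large $n$, every procedure satisfies*
$$P_f(R>0)\le C(\Delta_n+e^{-cn}).$$
*In particular, every adaptive sequence has $P_f(R>0)\to0$.*

We call $\alpha>\beta_{\rm dep}$ subcritical and $\alpha<\beta_{\rm dep}$ supercritical. If $\pi$ is known, the minimum in (3.1) is the second term, because $1-\pi\le\min f$. If $\omega=1$, it is the first term, because
$$\int_0^1 (f\vee f_e)\le 1+f_e-\min f\le \frac{f_e}{\min f}.$$
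Both denominators in (3.1) equal $\max f$ when $f_e=\max f$, and both are smaller otherwise. This gives the following.

**Corollary 3.1.** *We have $\beta_{\rm dep}\ge\beta_{\rm ind}$, with equality if and only if $f$ attains its maximum at $0$ or $1$. Equality holds, in particular, whenever $g$ is nonincreasing.*

**Heuristics.** Let $\nu$ be the part of the observed density that comes from true nulls. Correlation can give $\nu$ almost any shape in the interior of $(0,1)$. At most scales near an endpoint, however, $\nu$ cannot be higher than it is elsewhere. For every rejection to be false with probability at least $\alpha$, one needs $\nu\ge\alpha f$, and hence $\nu\ge\alpha(f\vee f_e)$. This is compatible with $\nu\le f$ and $\int\nu\le\omega$ exactly when $\alpha\le\beta_{\rm dep}$.

**Example 3.1.**

(1) Let $g$ be the $\mathrm{Beta}(1,b)$ density, $b>1$, as in the simulations of Chi and Tan (2008). Then
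$$\beta_{\rm dep}=\beta_*=\frac{1-\pi}{1-\pi+\pi b}$$
for every $\omega$. Knowing neither the correlations nor $\pi$ leaves the bound unchanged.

(2) Let $g$ be the $\mathrm{Beta}(2,b)$ density, $b>1$. Then $\beta_{\rm ind}\to0$ as $b\to\infty$, while $\beta_{\rm dep}=\omega$ for every $b$. A concentration of $p$-values that does not extend to an endpoint can be imitated by correlation.

Joint normality is essential in Theorem 3.1(a). Put $c=1/(2\max f)$. With probability $c$, draw all the $p$-values independently from $f$, and otherwise draw them independently from $(1-cf)/(1-c)$. Each is uniform, so we may declare $m$ of them, chosen at random, to be true nulls. If $m/n>\alpha$, then
$$\mathrm{FDR}-\alpha P(R>0)\ge c\,(m/n-\alpha)\,P_f(R>0).$$
Under arbitrary dependence, therefore, an adaptive procedure makes no discoveries at any level below $\omega$. For monotone $f$ the two component densities have a monotone likelihood ratio, so this example is positively dependent, and even multivariate totally positive of order two (Karlin and Rinott (1980)).

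## 4. Procedure: Unknown Correlation Matrix

### 4.1. Motivation

At a fixed threshold, $V_t$ need not be close to its mean. The next result shows that a given correlation matrix can produce such fluctuations only over a bounded range of scales.

**Theorem 4.1.** (Law of large numbers) *Suppose there are $n_0\ge1$ true nulls, with jointly normal scores as in Section 2 and any correlation matrix. Put*
$$\theta(t)=E\Big[\frac{V_t}{n_0t}\wedge2\Big]\in[0,1],\qquad p_\eta(t)=P\Big(\frac{V_t}{n_0t}>\theta(t)+\eta\Big).$$

(a) *For $0<\eta\le1$,*
$$\int_0^1p_\eta(t)\log\frac{e}{p_\eta(t)}\,\Lambda(dt)\le\frac{504}{\eta^3}. \tag{4.1}$$

(b) *For $0<t<1/2$, $\eta>0$ and every Borel set $B\subset[0,1]$,*
$$P\Big(\frac{V(B)}{n_0}<\theta(t)|B|-\eta\Big)\le\frac1{\eta^2z_t}. \tag{4.2}$$

The measure $\Lambda$ is infinite, while the right side of (4.1) depends on neither $n_0$ nor the correlations. Moreover, since $\theta(t)$ is the mean of the truncated ratio,
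$$E\Big|\frac{V_t}{n_0t}\wedge2-\theta(t)\Big|\le2\eta+4p_\eta(t).$$
So, to any given accuracy, $V_t/(n_0t)$ is close to the number $\theta(t)$ outside a set of thresholds of bounded $\Lambda$-measure. Part (b) says that, for small $t$, the same number is an approximate lower bound on the null density in any fixed set. An estimate of the null density from the bulk, of the kind introduced by Storey (2002), is therefore conservative at most small thresholds.

### 4.2. Description

Choose integers $k\ge2$ and $r\ge1$ with $L=\log\log(n/r)\ge4$, and let
$$I=\{t:\ L/4\le\log\log(e/t)\le L/2\}.$$
Divide $[0,1]$ into $k$ equal bins $B_1,\dots,B_k$.

**Adaptive control with unknown correlations.**

*Step 1.* Compute $\hat f_e=\inf_{t\in I}R_t/(nt)$. If the reflected values $1-\xi_i$ give a larger result, use them in place of the $\xi_i$ throughout, including in $\hat f_e$. Let $\hat f_b=(k/n)\,\#\{i:\xi_i\in B_b\}$.

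*Step 2.* Compute
$$\hat\beta_1=\frac{\min_b\hat f_b+2/k}{\hat f_e},\qquad \hat\beta_2=\frac{m/n+2/k}{k^{-1}\sum_b(\hat f_b\vee\hat f_e)}. \tag{4.3}$$
Reject nothing if $\hat f_e=0$ or $\hat\beta_1\wedge\hat\beta_2>\alpha-3/k$.

*Step 3.* Otherwise make $2r$ independent draws of a hypothesis. Use tail draws if $\hat\beta_1\le\hat\beta_2$, and mixed draws if not.

- A *tail draw* chooses $t\in I$ with law $\Lambda/\Lambda(I)$, and then chooses uniformly among the hypotheses with $\xi_i\le t$.
- A *mixed draw* chooses bin $b$ with probability proportional to $\hat f_b\vee\hat f_e$. If $\hat f_b>\hat f_e$, it chooses uniformly among the hypotheses in that bin. Otherwise it makes a tail draw.

*Step 4.* Reject the hypotheses drawn if at least $2r(1-1/k)$ of them are distinct. Otherwise reject nothing.

We refer to this as procedure (4.3). It has either $R=0$ or $R\ge r$.

There is also a **threshold version**. Without reflecting, draw a single $t\in I$ with law $\Lambda/\Lambda(I)$, and reject all nulls with $\xi_i\le t$ provided that
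$$\Big(\frac mn\wedge\min_b\hat f_b+\frac2k\Big)nt\le\alpha R_t. \tag{4.4}$$

### 4.3. Error bounds and asymptotic results

**Theorem 4.2.** (Finite-sample validity) *There is an absolute constant $C$ such that procedure* (4.3) *satisfies*
$$\gamma_n\le\frac{Ck^5}{L\log L}+e^{-4r/k^2},$$
*and procedure* (4.4) *satisfies $\gamma_n\le Ck^5/L$.*

**Theorem 4.3.** (Subcritical discoveries) *Let $\alpha>\beta_{\rm dep}$. There is $k_0=k_0(f,\omega,\alpha)$ such that, if $\sqrt n\le r=o(n)$ and $k_0\le k\le L$, then procedure* (4.3) *has $P_f(R\ge r)\to1$. If $f(0)=\max f$, the same holds for procedure* (4.4).

Taking $r=\lceil\sqrt n\rceil$ and $k=\lfloor L^{1/5}\rfloor$, and rejecting nothing while $L<32$, proves Theorem 3.1(a). For decreasing $f$, the bound is thus attained by a procedure that rejects the smallest $p$-values.

The rate in Theorem 4.2 is very slow. The next result shows that the slowness belongs to the problem.

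**Theorem 4.4.** (Optimal rate) *Let $r_n$ be integers with $1\le r_n=o(n)$, and put $L_n=\log\log(n/r_n)$. There are constants $c,C>0$, depending only on $(f,\omega,\alpha)$, such that the following hold.*

(a) *If $\alpha>\beta_{\rm dep}$, some sequence of procedures has $P_f(R\ge r_n)\to1$ and $\gamma_n\le C/(L_n\log L_n)$ for all large $n$.*

(b) *If $\alpha<(1-\pi)/3$, every sequence of procedures with $P_f(R\ge r_n)\to1$ has $\Delta_n\ge c/(L_n\log L_n)$ for all large $n$.*

Suppose $\beta_{\rm dep}<\alpha<(1-\pi)/3$. The best uniform error compatible with making any discoveries is then of order
$$\frac1{\log\log n\cdot\log\log\log n},$$
for both error measures in (2.1). An adaptive procedure can make any prescribed number $o(n)$ of discoveries. It cannot have $P_f(R\ge\epsilon n)\to1$ for a fixed $\epsilon>0$, as one sees by letting $r_n/n\to0$ slowly in (b). In contrast, the procedures of Chi and Tan (2008), which assume independence, make linearly many discoveries in the subcritical case.

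## 5. Normal Means with Sparse False Nulls

Theorem 4.1 also applies to ordinary $z$-tests, where the likelihood ratio is unbounded, and to nonrandomized procedures. Here an average over sparsity levels takes the place of the random threshold.

Let $X\sim N(\mu,\Sigma)$, where $\Sigma$ is an $n\times n$ correlation matrix, and test $\mu_i\le0$ with $\xi_i=\bar\Phi(X_i)$. Write $\xi_{n:1}\le\dots\le\xi_{n:n}$ for the ordered $p$-values. The step-down BH procedure at level $q$ rejects the $R$ smallest, where
$$R=\max\{j\ge0:\ \xi_{n:i}\le qi/n\ \text{for all } i\le j\}.$$

**Proposition 5.1.** *Fix $0<q<\alpha$ and $0<c<1-\alpha$. Let $e_s$ be the supremum of $P(V>\alpha R,\ R\ge cs)$ over all $\mu$ with exactly $s$ false nulls. Then, for every $n$ and $\Sigma$,*
$$\sum_{s=1}^n\frac{e_s}{s\log(en/s)}\le C(q,\alpha,c).$$

The weights sum to $(1+o(1))\log\log n$. Hence, for any correlation matrix and most sparsity levels in this weighting, the procedure is unlikely to make at least $cs$ rejections with an FDP above $\alpha$. This is so however close $q$ is to $\alpha$.

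## 6. Remarks

First, Theorems 3.1 and 4.4 hold for two-sided $p$-values $2\bar\Phi(|Z_i|)$, with $f_e=f(0)$. Attaching independent random signs to the absolute scores gives a mixture of models in $\mathcal G_n$, and turns $P_f$ into the one-sided model with density $f(2\min\{t,1-t\})$. Discarding signs gives the reverse reduction. Separately studentized statistics do not in general have a Gaussian copula and are not covered.

Second, the impossibility results use false-null $p$-values that depend on the factors driving the true nulls. Restricting the joint law of all the statistics may permit better rates, and so may replicated data from which the correlations can be learned. We do not claim that the procedures make discoveries when the data are in fact strongly dependent.

Third, the results describe limits of inference and are not a practical recommendation, since the error bounds are uninformative at realistic $n$. We have not treated the critical case $\alpha=\beta_{\rm dep}$, nor the optimal rate when $\alpha\ge(1-\pi)/3$.

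## Appendix: Theoretical Details

We use three standard facts. Let $W$ be a standard normal vector and $\Psi$ a Lipschitz function of $W$. Then
$$\operatorname{Var}\Psi\le E|\nabla\Psi|^2,\qquad \operatorname{Ent}(\Psi^2):=E\Big[\Psi^2\log\frac{\Psi^2}{E\Psi^2}\Big]\le2E|\nabla\Psi|^2 .$$
These are the Poincaré and logarithmic Sobolev inequalities (Gross (1975)). Also, square-integrable functions of two jointly normal variables with correlation $\rho$ have correlation at most $|\rho|$ in absolute value (Gebelein (1941)).

### A1. Proof of Theorem 4.1

Index the true nulls by $1,\dots,n_0$. Write $Z_i=\langle a_i,W\rangle$ with $|a_i|=1$, and put $\rho_{ij}=\langle a_i,a_j\rangle$. Let
$$Y_i=-\log\bar\Phi(Z_i),\qquad h(z)=\phi(z)/\bar\Phi(z),\qquad h_i=h(Z_i).$$
Then $Y_i$ is standard exponential and $\nabla Y_i=h_ia_i$. Since $h(z)=E[Z_1\mid Z_1>z]$, Jensen's inequality gives $e^{sh(z)}\le e^{s^2/2}/\bar\Phi(z)$. Taking $s=h(z)$ yields
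$$h_i^2\le2Y_i. \tag{A.1}$$

Suppose $v$ and $\Psi$ are bounded and Lipschitz, with $v(0)=0$. The function $v(-\log\bar\Phi(z))\bar\Phi(z)$ vanishes at $\pm\infty$ and has derivative $(v'-v)(-\log\bar\Phi(z))\,\phi(z)$. Integration by parts in the direction $a_i$ gives
$$E[(v-v')(Y_i)\,\Psi]=E\Big[\frac{v(Y_i)}{h_i}\langle a_i,\nabla\Psi\rangle\Big]. \tag{A.2}$$

*The smoothed count.* Put $\lambda=1+2/\eta\le3/\eta$ and $\mu=1+\eta/2\le3/2$. For $x,y\ge0$ define
$$\kappa_y(x)=e^y\min\{e^{\lambda(x-y)},1\},\qquad v_y(x)=\kappa_y(x)-\kappa_y(0),\qquad N_y=\frac1{n_0}\sum_i\kappa_y(Y_i).$$
With $t=e^{-y}$, we have $N_y\ge V_t/(n_0t)$ and
$$\mu_y:=EN_y=1+\frac{1-e^{-(\lambda-1)y}}{\lambda-1}\le\mu.$$
Primes denote derivatives in $x$, and dots denote derivatives in $y$. Then $\dot\mu_y=\kappa_y(0)>0$ and, for $x\neq y$,
$$\dot\kappa_y=\kappa_y-\kappa_y'=v_y-v_y'+\dot\mu_y. \tag{A.3}$$
The kernel is locally Lipschitz in $y$, uniformly in $x$, which justifies the differentiations below. Set
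$$T_{ij}(y)=v_y(Y_i)\,\kappa_y'(Y_j)\,\frac{h_j}{h_i}\ge0,\qquad D_y=\frac1{n_0^2}\sum_{i,j}|\rho_{ij}|\,T_{ij}(y).$$

**Lemma A.1.** $\displaystyle\int_0^\infty E[D_y;\,N_y<2]\,dy\le2\mu+\mu^2$.

*Proof.* Let $\chi(x)=\int_0^x(s\wedge2)\,ds$, so that $0\le\chi(x)\le2x$. By (A.3), and (A.2) with $\Psi=N_y\wedge2$,
$$\frac d{dy}E\chi(N_y)=\frac1{n_0^2}\sum_{i,j}\rho_{ij}E[T_{ij}(y);\,N_y<2]+\dot\mu_yE(N_y\wedge2).$$
The last term is nonnegative. Hence, for every $y_1>0$,
$$\int_0^{y_1}\frac1{n_0^2}\sum_{i,j}\rho_{ij}E[T_{ij}(y);\,N_y<2]\,dy\le E\chi(N_{y_1})\le2\mu. \tag{A.4}$$

To control the negative terms, let $C_{ij}(y)=\operatorname{Cov}(\kappa_y(Y_i),\kappa_y(Y_j))$. Apply (A.2) with $\Psi=\kappa_y(Y_j)$. By (A.3) and the exchangeability of $(Z_i,Z_j)$,
$$\frac d{dy}E[\kappa_y(Y_i)\kappa_y(Y_j)]=2\rho_{ij}ET_{ij}(y)+2\mu_y\dot\mu_y.$$
Thus $\dot C_{ij}(y)=2\rho_{ij}ET_{ij}(y)$. Now $C_{ij}(0)=0$ because $\kappa_0\equiv1$, and $C_{ij}(y)\ge-\mu^2$ because $\kappa_y\ge0$. It follows that
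$$\int_0^\infty|\rho_{ij}|\,ET_{ij}(y)\,dy\le\frac{\mu^2}2\qquad\text{whenever }\rho_{ij}<0.$$
Adding twice the absolute values of the negative terms to (A.4), and letting $y_1\to\infty$, proves the lemma. $\square$

*Proof of* (a). For $0<x<y$ we have $\kappa'_y(x)=\lambda v_y(x)/(1-e^{-\lambda x})$, while $\kappa'_y(x)=0$ for $x>y$. By (A.1) and the inequality $s/(1-e^{-s})\le1+s$,
$$\kappa'_y(Y_i)\,h_i^2\le2\lambda(1+y)\,v_y(Y_i).$$
Therefore
$$|\nabla N_y|^2=\frac1{n_0^2}\sum_{i,j}\rho_{ij}\,\kappa'_y(Y_i)h_i\,\kappa'_y(Y_j)h_j\le2\lambda(1+y)D_y.$$
Put $\Psi_y=N_y\wedge2-E(N_y\wedge2)$ and $\mathcal E_y=E|\nabla\Psi_y|^2$. Lemma A.1 gives
$$\int_0^\infty\frac{\mathcal E_y}{1+y}\,dy\le2\lambda(2\mu+\mu^2)\le\frac{63}{2\eta}. \tag{A.5}$$

Let $A$ be the event that defines $p=p_\eta(t)$, with $t=e^{-y}$, and suppose $p>0$. On $A$ we have $N_y\wedge2\ge\theta(t)+\eta$. Since $N_y-V_t/(n_0t)$ is nonnegative with mean at most $\eta/2$, we also have $E(N_y\wedge2)\le\theta(t)+\eta/2$. So $\Psi_y\ge\eta/2$ on $A$.

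Take $U=\mathbf 1_A\log(e/p)$, for which $\log Ee^U\le\log(e+1)\le2$. The variational inequality for entropy gives
$$\frac{\eta^2}4\,p\log\frac ep\le E[\Psi_y^2U]\le\operatorname{Ent}(\Psi_y^2)+E\Psi_y^2\,\log Ee^U\le4\mathcal E_y.$$
The substitution $t=e^{-y}$ turns $\Lambda(dt)$ into $dy/(1+y)$. So (4.1) follows from (A.5).

*Proof of* (b). Let $z=z_t>0$, $M=V_t/(n_0t)$ and $\zeta=\min\{1,2/M\}$. Define the nonrandom weights
$$\theta_i=E[\zeta\mid Z_i\ge z]\in[0,1].$$
Then $n_0^{-1}\sum_i\theta_i=E(\zeta M)=\theta(t)$.

Fix $j$. On $\{Z_i\ge z\}$,
$$z^2\rho_{ij}^2\le2Z_j^2+2(Z_j-\rho_{ij}Z_i)^2,$$
and $Z_j-\rho_{ij}Z_i$ is independent of $Z_i$ with variance at most one. Multiply by $\zeta\mathbf 1\{Z_i\ge z\}/(n_0t)$, sum over $i$ and take expectations. Since $\zeta M\le2$ and $\zeta\le1$,
$$\frac{z^2}{n_0}\sum_i\theta_i\rho_{ij}^2\le2E(\zeta MZ_j^2)+2\le6.$$
By the Cauchy–Schwarz inequality, $n_0^{-1}\sum_i\theta_i|\rho_{ij}|\le\sqrt6/z$ for every $j$.

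The variable $n_0^{-1}\sum_i\theta_i\mathbf 1\{\xi_i\in B\}$ is at most $V(B)/n_0$ and has mean $\theta(t)|B|$. By Gebelein's inequality its variance is at most
$$\frac1{4n_0^2}\sum_{i,j}\theta_i\theta_j|\rho_{ij}|\le\frac1z.$$
Chebyshev's inequality gives (4.2). $\square$

### A2. Proof of Theorem 4.2

Fix a model in $\mathcal G_n$ with $n_0\ge1$ true nulls; the case $n_0=0$ is trivial. In this proof $C$ denotes absolute constants. Put $K=504k^3$ and
$$J=\Big\{t\in I:\ \frac{V_t}{n_0t}>\theta(t)+\frac1k\Big\}.$$
By (4.1), $E\Lambda(J)\le K$. We claim that
$$P\Big(\Lambda(J)>\frac{\Lambda(I)}k\Big)\le\frac{Ck^5}{L\log L}. \tag{A.6}$$
Let $I_1=\{t\in I:p_{1/k}(t)>L^{-1/2}\}$. By (4.1),
$$\Lambda(I_1)\le K\sqrt L,\qquad E\Lambda(J\setminus I_1)\le\frac{2K}{\log L}.$$
Recall that $\Lambda(I)=L/4$. If $L\ge(8kK)^2$, then $\Lambda(I_1)\le L/(8k)$, and Markov's inequality bounds the probability in (A.6) by $16kK/(L\log L)$. If $L<(8kK)^2$, then $\log L\le Ck$, and the direct Markov bound $4kK/L$ suffices.

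The function $\theta$ is continuous; let $\theta^*$ be its maximum on $I$. On $I$ we have $z_t\ge e^{L/8}/C$. Apply (4.2) to each bin with $\eta=k^{-2}$. Except with probability $Ck^5e^{-L/8}$,
$$\sigma_b:=\frac{kV(B_b)}n\ge\frac{n_0}n\Big(\theta^*-\frac1k\Big)\qquad\text{for all }b.$$
On that event,
$$\frac{V_t}{nt}\le\min_b\sigma_b+\frac2k\qquad\text{for all }t\in I\setminus J. \tag{A.7}$$
Note also that $\sigma_b\le\hat f_b$ and $k^{-1}\sum_b\sigma_b\le m/n$.

For procedure (4.4), these facts give $V\le\alpha R$ whenever (A.7) holds and the chosen $t$ is not in $J$. Since $P(t\in J)\le4K/L$, its bound follows.

For procedure (4.3), the reflected null $p$-values correspond to the Gaussian vector $-Z$. So, except with probability $Ck^5/(L\log L)$, both (A.7) and $\Lambda(J)\le\Lambda(I)/k$ hold in both orientations. Condition on data for which this is so and Step 3 is reached. A tail draw is a true null with probability
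$$\frac1{\Lambda(I)}\int_I\frac{V_t}{R_t}\,\Lambda(dt)\le\frac{\min_b\sigma_b+2/k}{\hat f_e}+\frac1k\le\hat\beta_1+\frac1k.$$
Given that a mixed draw chooses bin $b$, it is a true null with probability at most $(\sigma_b+2/k)/(\hat f_b\vee\hat f_e)+1/k$, in both of its cases. Averaging over $b$ gives at most $\hat\beta_2+1/k$.

Each draw actually made is therefore a true null with probability at most $\alpha-2/k$. By Hoeffding's inequality, at most $2r(\alpha-1/k)$ draws are true nulls, except with probability $e^{-4r/k^2}$. If rejections are then made,
$$V\le2r(\alpha-1/k)\le\alpha\cdot2r(1-1/k)\le\alpha R.\qquad\square$$

### A3. Proofs of Theorems 4.3 and 4.4(a)

Write $I=[t_-,t_+]$ and $F(t)=\int_0^tf$. We have $L\to\infty$, $t_+\to0$ and $t_-=\exp(1-\sqrt{\log(n/r)})$. Since $k\le L$, it follows that $kr/(nt_-)\to0$ and $kt_-\to0$.

Under $P_f$, the process $R_t/(nF(t))$ is a reverse martingale in $t$ with mean one. Doob's inequality gives
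$$P_f\Big(\sup_{t\in I}\Big|\frac{R_t}{nF(t)}-1\Big|>\epsilon\Big)\le\frac1{\epsilon^2nF(t_-)}\to0.$$
The same holds after reflection, so $\hat f_e\to f_e$ in probability. By Chebyshev's inequality, the heights $\hat f_b$ are uniformly within $o_P(1)$ of the corresponding bin averages of $f$. Uniform continuity of $f$ now gives
$$\hat\beta_1\wedge\hat\beta_2\le\beta_{\rm dep}+\epsilon(k)+o_P(1),$$
where $\epsilon(k)$ is nonrandom and tends to zero as $k\to\infty$. For a suitable $k_0$, Step 3 is thus reached with probability tending to one.

With probability tending to one, every bin and every interval $[0,t]$ with $t\in I$ contains at least $cnt_-$ of the $p$-values, where $c=(1-\pi)/2$. A draw then selects any given hypothesis with probability at most $1/(cnt_-)$. The expected number of repeated draws is at most $2r^2/(cnt_-)=o(r/k)$. By Markov's inequality, Step 4 rejects with probability tending to one.

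If $f(0)=\max f$, then $\beta_{\rm dep}=(\omega\wedge\min f)/f(0)$. The same limits show that, for a suitable $k_0$, (4.4) holds and $R_t\ge r$ with probability tending to one. This proves Theorem 4.3.

For Theorem 4.4(a), use procedure (4.3) with $k=k_0$ and $r=r_n\vee\lceil\sqrt n\rceil$. Then $L\ge L_n-1$ for large $n$, and Theorems 4.2 and 4.3 apply. $\square$

### A4. Models that imitate $P_f$

We work with the scores $X_i=\bar\Phi^{-1}(\xi_i)$. Under $P_f$ they have density $\tilde f\phi$, where $\tilde f(x)=f(\bar\Phi(x))$. The function $\tilde f$ is bounded, uniformly continuous and at least $1-\pi$. It tends to $f(0)$ at $+\infty$ and to $f(1)$ at $-\infty$.

Let $W$ be a standard normal vector, $A$ a random vector of the same dimension with $|A|\le1$, and $\varepsilon\sim N(0,1)$, all independent. Put
$$X=\langle A,W\rangle+\sqrt{1-|A|^2}\,\varepsilon. \tag{A.8}$$
A *disguise* consists of such a construction, a number $p\in[\alpha,\omega)$ and a Borel set $\Omega$ with the following property. For each $w\in\Omega$, the law of $X$ given $W=w$ has a density $\nu_w\phi/p$ with $\nu_w\le\tilde f$. The disguise has *strength $\ell$ on* $T\subset\mathbb R$ if, in addition, $\nu_w\ge\ell\tilde f$ on $T$ for all $w\in\Omega$.

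**Lemma A.2.** *For a given procedure, let $s(T)$ be the $P_f$-expectation of $\#\{i\text{ rejected}:X_i\in T\}/(R\vee1)$. If a disguise has strength $\ell$ on $T$, then*
$$\Delta_n+P(\mathrm{Bin}(n,p)>m)\ge P(W\in\Omega)\,\{\ell\,s(T)-\alpha P_f(R>0)\}.$$

*Proof.* Declare each null true with probability $p$, independently of the others and of $W$. Generate the true-null scores by (A.8), with a common $W$ and independent copies $(A_i,\varepsilon_i)$. If $W\in\Omega$, draw the false-null scores independently from the density $(\tilde f-\nu_W)\phi/(1-p)$. If $W\notin\Omega$, generate them in the same way as the true-null scores.

Given the labels and the $A_i$, the true-null scores are jointly normal with mean zero and variance one. So this conditional model belongs to $\mathcal G_n$ unless there are more than $m$ true nulls. Hence $\mathrm{FDR}-\alpha P(R>0)$ is at most the left side of the claim.

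Now condition on $W=w$ instead. If $w\notin\Omega$, the labels are independent of the scores, and the contribution to $\mathrm{FDR}-\alpha P(R>0)$ is nonnegative because $p\ge\alpha$. If $w\in\Omega$, the data have law $P_f$. Given the data, the $i$th null is then true with probability $\nu_w(X_i)/\tilde f(X_i)\ge\ell\,\mathbf 1\{X_i\in T\}$. Integrating over $w$ gives the right side. $\square$

The next lemma shows that two factors can imitate any continuous shape on a bounded interval.

**Lemma A.3.** *Let $b\ge0$ be bounded and uniformly continuous, and let $\epsilon>0$. There is $c>0$ with the following property. Whenever $z\ge1$ and $p_z=\int_{-z}^zb\phi>0$, there are a random unit vector $A\in\mathbb R^2$ and a set $\Omega$ with $P(W\in\Omega)\ge ce^{-3z^2}$ such that, for $w\in\Omega$, the variable $\langle A,w\rangle$ has a density $b_w\phi/p_z$ satisfying*
$$b_w\le b+\epsilon\ \text{ on }\mathbb R,\qquad b_w\ge b-\epsilon\ \text{ on }[1-z,z-1].$$

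*Proof.* Let $S$ have density $b\phi/p_z$ on $[-z,z]$. For $0<\delta\le1/2$, put
$$A=\Big(\frac S{2z},\sqrt{1-\frac{S^2}{4z^2}}\Big),\qquad \Omega=\Big\{w:\ |w_1-2z|\le\frac\delta z,\ |w_2|\le\frac\delta z\Big\}.$$
Then $\langle A,w\rangle=\tau(S)$, where $\tau(s)=sw_1/(2z)+w_2\sqrt{1-s^2/(4z^2)}$. For $w\in\Omega$ and $|s|\le z$,
$$|\tau(s)-s|\le2\delta/z,\qquad|\tau'(s)-1|\le\delta,\qquad|\tau(s)^2-s^2|\le6\delta.$$
So $\tau$ is increasing and its range contains $[1-z,z-1]$. The function $b_w$ vanishes outside that range, and on it
$$b_w(\tau(s))=b(s)\,e^{(\tau(s)^2-s^2)/2}/\tau'(s).$$
Both inequalities follow for a small $\delta$ that does not depend on $z$. Finally,
$$P(W\in\Omega)\ge(2\delta/z)^2\phi(2z+1)\phi(1)\ge ce^{-3z^2}.\qquad\square$$

A single factor, with loadings spread over many orders of magnitude, can imitate a long flat tail.

**Lemma A.4.** *Let $\alpha<1-\pi$ and $0<\ell<1$. There is $c>0$ such that, for all large $z$, there is a disguise with $p=\alpha$ and*
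$$P(W\in\Omega)\ge\frac c{\log z\,\log\log z}$$
*that has strength $\ell$ on $\{x:3\sqrt{\log\log z}\le|x|\le z\}$.*

*Proof. The kernel.* Let $0<\lambda\le1$, and let $a$ have density $\lambda a^{\lambda-1}$ on $(0,1)$. Then $aw+\sqrt{1-a^2}\,\varepsilon$ is the Ornstein–Uhlenbeck diffusion with generator $\partial_x^2-x\partial_x$, started at $w$ and observed at an independent exponential time of rate $\lambda$. The increasing fundamental solution of $\psi''-x\psi'=\lambda\psi$ is
$$\psi(x)=\lambda\int_0^\infty s^{\lambda-1}e^{sx-s^2/2}\,ds,$$
and the decreasing one is $\psi(-x)$. The resolvent density with respect to $\phi(x)\,dx$ is $\psi(x\wedge w)\psi(-(x\vee w))$ divided by the Wronskian (Borodin and Salminen (2002, Part I, Chapter II)). By the duplication formula, the Wronskian is $2\phi(0)\psi(0)\psi'(0)=\lambda\Gamma(1+\lambda)$. So our variable has density $u_w\phi$, where
$$u_w(x)=\frac{\psi(x\wedge w)\,\psi(-(x\vee w))}{\Gamma(1+\lambda)}. \tag{A.9}$$

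We need three properties of $\psi$. First, $\psi(x)\to1$ for each fixed $x$ as $\lambda\to0$. Second, rescaling $s$ gives $\psi(-z)\ge z^{-\lambda}\psi(-1)$ for $z\ge1$. Third, for $w\ge1$,
$$\frac\lambda{2\phi(w)}\le\psi'(w)\le(w+1)\psi(w). \tag{A.10}$$
The lower bound holds because $\phi(w)\psi'(w)=\lambda E(w+\varepsilon)_+^\lambda$. For the upper bound, $\psi'(w)/\psi(w)$ is the mean of the density proportional to $s^{\lambda-1}\phi(s-w)$ on $(0,\infty)$. Dropping the nonincreasing factor $s^{\lambda-1}$ can only increase this mean, to $w+\phi(w)/\Phi(w)\le w+1$.

*The construction.* Choose $\ell_1\in(\ell,1)$ with $\ell_1\min f>\alpha$. Define $M>1$ and $p_\pm>0$ by
$$p_++p_-=\alpha,\qquad p_+(M-1)=\ell_1f(0)-\alpha,\qquad p_-(M-1)=\ell_1f(1)-\alpha.$$
Thus $p_+M+p_-=\ell_1f(0)$. Choose $\delta\in(0,1)$ and $x_0\ge1$ such that, for $x\ge x_0$,
$$\ell_1f(0)+2\delta\le\tilde f(x),\qquad e^{-3\delta}\ell_1f(0)\ge\ell\tilde f(x), \tag{A.11}$$
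and such that the same holds for $x\le-x_0$ with $f(1)$ in place of $f(0)$. Let $\lambda=\delta/\log z$. Take $W$ one-dimensional, let $A=\pm a$ with probabilities $p_\pm/\alpha$, and put
$$\Omega=\{w:M\le\psi(w)\le M+\delta\}.$$
Then $\nu_w(x)=p_+u_w(x)+p_-u_w(-x)$. All limits below are as $z\to\infty$.

*The probability.* Since $\psi(x_0)\to1<M$, eventually $\Omega\subset(x_0,\infty)$. On $\Omega$, (A.10) gives $(w+1)\phi(w)\ge\lambda/(2M+2)$. Hence $w\le3\sqrt{\log\log z}$ for large $z$. Using (A.10) again,
$$P(W\in\Omega)=\int_\Omega\frac{\phi}{\psi'}\,d\psi\ge\int_\Omega\frac{\lambda}{2(\psi')^2}\,d\psi\ge\frac{\delta\lambda}{2(M+1)^2(1+3\sqrt{\log\log z})^2}.$$

*The shape.* By symmetry it is enough to consider $x\ge0$. Let $w\in\Omega$. By (A.9), uniformly in $x$ and $w$,
$$u_w(-x)\le1+o(1),\qquad u_w(x)\le(1+o(1))\,\psi(x\wedge w).$$
For $x\le x_0$ this gives $\nu_w(x)\le\alpha+o(1)\le\tilde f(x)$. For $x\ge x_0$ it gives $\nu_w(x)\le\ell_1f(0)+\delta+o(1)\le\tilde f(x)$. So we have a disguise.

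If $3\sqrt{\log\log z}\le x\le z$, then $w\le x\le z$, and both $\psi(-x)$ and $\psi(-w)$ are at least $\psi(-z)\ge e^{-\delta}(1-o(1))$. By (A.9) and (A.11), for large $z$,
$$\nu_w(x)\ge e^{-3\delta}(p_+M+p_-)\ge\ell\tilde f(x).\qquad\square$$

### A5. Proofs of Theorems 3.1(b) and 4.4(b)

*Theorem* 3.1(b). Choose $\alpha<\ell<\ell_1<\beta_{\rm dep}$; in particular $\ell_1<1$. By (3.1), there is $d>f_e$ such that
$$\ell_1d<\min f,\qquad p:=\ell_1\int_0^1(f\vee d)<\omega.$$
Note that $p\ge\ell_1>\alpha$. The function $b=\ell_1(\tilde f-d)_+$ is continuous with compact support. The function
$$\nu=\ell_1d+b=\ell_1(\tilde f\vee d)$$
satisfies $\ell\tilde f+\epsilon\le\nu\le\tilde f-\epsilon$ for some $\epsilon>0$.

Let $A=0$ with probability $\ell_1d/p$. Otherwise take $A$ from Lemma A.3, with $z$ so large that $[1-z,z-1]$ contains the support of $b$, and use the set $\Omega$ from that lemma. If $b\equiv0$, take $A=0$ and $\Omega=\mathbb R^2$. For $w\in\Omega$, the function $\nu_w=\ell_1d+b_w$ is within $\epsilon$ of $\nu$ everywhere. This is a disguise of strength $\ell$ on all of $\mathbb R$, and it does not depend on $n$.

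Since $s(\mathbb R)=P_f(R>0)$, Lemma A.2 gives
$$(\ell-\alpha)\,P(W\in\Omega)\,P_f(R>0)\le\Delta_n+P(\mathrm{Bin}(n,p)>m).$$
The last probability is exponentially small because $p<\omega$. $\square$

*Theorem* 4.4(b). Choose $3\alpha<\ell<\ell_1<1-\pi$, and put
$$z_1=2\sqrt{\log(n/r_n)},\qquad z_2=3\sqrt{\log\log z_1},\qquad z_3=3\sqrt{\log\log z_2}.$$
All three tend to infinity, and $\log z_1\sim L_n/2$. Consider the sets
$$T_1=\{z_2\le|x|\le z_1\},\qquad T_2=\{z_3\le|x|\le z_2\},\qquad T_3=\{|x|\le z_3\}.$$

For large $n$, each of them admits a disguise of strength $\ell$ with $p\le\ell_1$ and
$$P(W\in\Omega)\ge\frac c{L_n\log L_n}.$$
For $T_1$ and $T_2$ this follows from Lemma A.4 with $z=z_1$ and $z=z_2$. For $T_3$, apply Lemma A.3 with $b=\ell_1\tilde f$, $z=z_3+1$ and a small fixed $\epsilon$. Here $p=p_z$ lies in $(\alpha,\ell_1]$ for large $n$. The probability is at least $ce^{-3(z_3+1)^2}\ge c(\log z_2)^{-28}$, which is of larger order than $1/(L_n\log L_n)$.

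Under $P_f$, the expected number of scores outside $[-z_1,z_1]$ is at most
$$2n\,\bar\Phi(z_1)\max f=O(r_n^2/n)=o(r_n).$$
Since $P_f(R\ge r_n)\to1$, it follows that $s(T_1)+s(T_2)+s(T_3)\ge1-o(1)$. For each $n$, apply Lemma A.2 to the set with the largest $s(T_j)$. This gives
$$\Delta_n+P(\mathrm{Bin}(n,\ell_1)>m)\ge\frac c{L_n\log L_n}\Big(\frac\ell3-\alpha-o(1)\Big).$$
The binomial probability is exponentially small in $n$, while $L_n\le\log\log n$. Since $\ell>3\alpha$, the result follows. $\square$

### A6. Proof of Proposition 5.1

Let $\bar V_t=\#\{i\le n:\bar\Phi(X_i-\mu_i)\le t\}$. Its law does not depend on $\mu$, and $V_t\le\bar V_t$. Put $K=\min\{2,\sqrt{\alpha/q}\}$. By (4.1),
$$\int_0^1P(\bar V_t>Knt)\,\Lambda(dt)\le\frac{504}{(K-1)^3}. \tag{A.12}$$

Suppose $V>\alpha R$ and $R\ge cs$. We claim that $\bar V_{qj/n}>\alpha j$ for some $j\in[cs,2s/c]$. If $R\le s/c$, take $j=R$. Otherwise take $j=\lceil s/c\rceil\le R$. The step-down rule then gives $\xi_{n:j}\le qj/n$, and at least $j-s\ge(1-c)j>\alpha j$ of the $j$ smallest $p$-values belong to true nulls.

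Let $b_l=qcK^l/2$ for $0\le l\le l_0=\lceil\log(4/c^2)/\log K\rceil$. For any $x\in[s,s+1]$ we have $j/x\in[c/2,2/c]$, so some $l$ satisfies $qj\le b_lx\le Kqj$. At $t=b_lx/n$ we then have $\bar V_t>\alpha j\ge K^2qj\ge Knt$. Thus
$$e_s\le\sum_{l=0}^{l_0}P(\bar V_{b_lx/n}>Kb_lx),\qquad s\le x\le s+1.$$
Terms with $b_lx/n\ge1$ vanish. For the others, the substitution $t=b_lx/n$ gives
$$\frac{dx}{s\log(en/s)}\le2\Big(1+\log\frac1{b_0}\Big)\Lambda(dt).$$
Integrate over $x\in[s,s+1]$, sum over $s$, and apply (A.12) for each $l$. $\square$
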